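# The Simulation Cost of Semi-Nonparametric Indirect Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite dimensional parameter is to be estimated from $T$ weakly dependent observations and a black-box simulator that may produce $N$ observations in total. We consider Sobolev parameter spaces, auxiliary statistics whose linear combinations are uniformly $\sqrt T$-accurate, and unknown nonlinear binding functions that are mildly ill-posed and have a Lipschitz derivative. The indices of this class are taken as known. We determine its minimax risk, up to constants, for all $T$ and $N$.

Suppose that order $k^\gamma$ statistics identify a sieve of dimension $k$. A total budget proportional to $T$ then attains the rate available with a known model exactly when the smoothness of the parameter exceeds that of the simulator's domain by at least $\gamma/2$. If the margin exceeds $(1+\gamma)/2$ and the statistics obey a central limit theorem, the same budget yields one estimator that is $\sqrt T$-consistent and asymptotically Gaussian for all regular linear functionals. Below that margin, no estimator is uniformly $\sqrt T$-consistent for them. The lower bounds are worst-case results, proved in Gaussian models when the constant defining the class is large enough. They allow adaptive designs and common random numbers.

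## 1 Introduction

Indirect inference (Gouriéroux et al., 1993; Smith, 1993) fits a model by making statistics of simulated data agree with those of observed data. Blasques (2011) proposed to do this for an infinite dimensional parameter, using a growing sieve and countably many auxiliary statistics. The aim of his semi-nonparametric indirect inference (SNPII) estimator is $\sqrt T$-consistency and a Gaussian limit with a fixed number $S$ of simulated samples. He also notes that the number of statistics may have to grow faster than the sieve.

In that theory, $S$ samples are simulated at every parameter value the criterion visits, and the visits are not counted. On a growing sieve this leaves a basic question open. How much simulation does it take, in total, to estimate a function as well as if the model were tractable?

Later work has improved the statistical guarantees without settling this question. Forneron (2023) derives rates and asymptotic normality for a sieve simulated moments estimator, defined by global minimization of a simulated criterion. Nguyen (2026) shows that approximate Bayesian computation attains minimax rates in two nonparametric models. His sufficient simulation budget is exponential in the sieve dimension, and he points out that it comes with no lower bound. Nickl and Pötscher (2010) treat finite dimensional parameters. Gerber and Polyanskiy (2024) find the trade-off between real and simulated sample sizes for testing two hypotheses. Work on inverse problems with an unknown operator (Efromovich and Koltchinskii, 2001; Hoffmann and Reiss, 2008; del Álamo, 2023) assumes that information on the operator is collected without reference to the data.

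This paper counts every simulated observation. Suppose that a sieve of dimension $k$ is identified by $K$ statistics, and that the simulator accepts perturbations of size $\rho$ within the sieve. In the class described in Section 2, the budget needed to make full use of that sieve is of order
$$\max\{T,\;kK/\rho^2\}.$$
Theorems 1 and 2 establish this for estimation in norm, and give the minimax risk for every smaller budget too. Theorems 3 and 4 establish it, up to an arbitrarily small power of $T$, for $\sqrt T$ inference. The latter task needs a larger sieve, and Theorem 3 assumes additional smoothness.

Let $s$ be the smoothness of the true parameter, $b$ the smoothness that the simulator requires of its inputs, and $K\asymp k^\gamma$. With a total budget $N=ST$, the worst-case conclusions are as follows.

| Margin | Rate of the known model | Uniform $\sqrt T$-consistency for regular functionals |
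|---|---|---|
| $s-b<\gamma/2$ | impossible | impossible |
| $\gamma/2\le s-b<(1+\gamma)/2$ | attained | impossible |
| $s-b>(1+\gamma)/2$ | attained | attained |

In the last case the Gaussian limit carries the familiar variance factor $1+1/S$, although $ST$ now pays for the entire computation.

The estimator combines known devices. These are the Landweber iteration (Hanke et al., 1995), its multilevel form (Scherzer, 1998), random-direction derivatives (Flaxman et al., 2005), and fresh simulation at each iteration (Forneron and Ng, 2020).

The lower bounds rest on two constructions. The first turns noise in the data into a loss of signal in the simulator. It is completed by a sign-flipping argument familiar from derivative-free optimization (Shamir, 2013; Duchi et al., 2015). The second shows that solving a consistent, well-conditioned linear system in $k$ unknowns takes order $k^2$ noisy matrix-vector products. Dereziński et al. (2026) prove a bound of order $k$ for exact products. Planting a vector in a random matrix and truncating the likelihood ratio follows the spirit of Simchowitz et al. (2018).

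We close with notation. For a real sequence $\theta$, let $\|\theta\|_q^2=\sum_j j^{2q}\theta_j^2$, and let $H^q$ be the corresponding Hilbert space. The span of the first $k$ coordinates is $E_k$, with projection $\pi_k$. On auxiliary statistics, $\Pi_K$ retains the first $K$ coordinates. For operators, $A^*$ is the adjoint, $\|A\|$ the operator norm, $\|A\|_{\rm HS}$ the Hilbert–Schmidt norm, and $A^+=(A^*A)^{-1}A^*$. Generic constants $c,C>0$ depend only on the numbers $(a,b,s,\gamma,\kappa)$ introduced next.

## 2 Preliminary Considerations

Fix $a\ge0$, $0\le b<s$, $\gamma\ge1$ and $\kappa\ge1$. The *parameter space*, the *sieves* and the *domain of the simulator* are
$$\Theta=\{\theta:\|\theta\|_s\le1\},\qquad \Theta_k=\Theta\cap E_k,\qquad U=\{\theta:\|\theta\|_b<2\}.$$
One may think of $\theta$ as the Fourier coefficients of a function. For a function of $d$ variables, the usual Sobolev indices are divided by $d$.

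We write $|\theta|=\|\theta\|_{-a}$ for the *weak norm* and $\langle\cdot,\cdot\rangle$ for its inner product. The same symbols serve in $\ell^2$ and in Euclidean spaces. We identify $(E_k,|\cdot|)$ with $\mathbb R^k$. Put
$$\rho_k=k^{-(a+b)},\qquad \varepsilon_k=k^{-(a+s)},\qquad K_k=\lceil\kappa k^\gamma\rceil .$$
For $h\in E_k$, $\theta\in\Theta$ and $-a\le q\le s$,
$$\|h\|_q\le k^{a+q}|h|,\qquad \|\theta-\pi_k\theta\|_q\le k^{q-s}.\tag{1}$$

A *model* is a measurable map that sends $\theta\in U$ and a random seed $\omega$ to a sequence $\{x_t(\theta,\omega)\}_{t\ge1}$ in a standard Borel space $\mathcal X$. The seeds $\omega_0,\omega_1,\dots$ are i.i.d. and unobserved. The data are $x_t(\theta_0,\omega_0)$, $t\le T$, with $\theta_0\in\Theta$.

A *call* to the simulator specifies $\theta\in U$, a length $m$ and a label $j\ge1$. It returns $x_1(\theta,\omega_j),\dots,x_m(\theta,\omega_j)$ at cost $m$. A *procedure with budget $N$* makes calls of total cost at most $N$ and then reports an estimate. Each call may depend on the data, on earlier outputs and on independent randomization. Labels may be repeated, so common random numbers are allowed. The procedure knows $(a,b,s,\gamma,\kappa)$ and learns about the model only from the data and its calls.

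The *auxiliary statistics* are known measurable maps $\hat\beta_m:\mathcal X^m\to\mathbb R^{\mathbb N}$. They need not be averages, and they may be biased.

**Assumption 1.** *There is a binding function $\beta:U\to\ell^2$ such that, for all $\theta\in U$, $t\ge0$, $m\ge1$ and finitely supported $z$,*
$$\mathbb E_\theta\big\langle z,\hat\beta_m(x_{t+1},\dots,x_{t+m})-\beta(\theta)\big\rangle^2\le\kappa^2|z|^2/m .$$

The next condition is absolute regularity. Stationarity is not required.

**Assumption 2.** *For all $\theta\in\Theta$ and $t,g\ge1$, the joint law of $(x_i)_{i\le t}$ and $(x_i)_{i\ge t+g}$ is within total variation distance $\kappa g^{-2}$ of the product of its marginals.*

The remaining conditions quantify the smoothness and injectivity of the binding function. They form a link condition of the kind used by Chen and Reiss (2011), with degree of ill-posedness $a$.

**Assumption 3.** *The map $\beta$ is Fréchet differentiable on $(U,\|\cdot\|_b)$. For $\theta,\theta'\in U$ and $h\in H^b$,*
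$$|\nabla\beta(\theta)h|\le\kappa|h|,\qquad |[\nabla\beta(\theta)-\nabla\beta(\theta')]h|\le\kappa\|\theta-\theta'\|_b\,|h| .$$

**Assumption 4.** *For all $k$ and all $\theta,\theta'\in\Theta_k$,*
$$|\Pi_{K_k}[\beta(\theta)-\beta(\theta')]|\ge|\theta-\theta'|/\kappa .$$

The exponent $\gamma$ measures over-identification. If a function of one variable is identified through tensor-product moments of $D$ observed variables, the natural value is $\gamma=D$.

For given $\mathcal X$ and statistics, let $\mathcal M$ be the class of models satisfying Assumptions 1–4. Let $\mathcal M_0$ be this class when $\mathcal X=\mathbb R^{\mathbb N}$ and $\hat\beta_m$ is the sample mean. It contains the Gaussian white noise model. Our upper bounds hold in every $\mathcal M$, and our lower bounds are proved in $\mathcal M_0$.

## 3 The Sequential SNPII Estimator

Let $n=\min\{T,N\}$ and
$$k_*=\min\Big\{n^{\frac1{2s+2a+1}},\;\;N^{\frac1{2a+2b+2}},\;\;(nN)^{\frac1{2s+4a+2b+2+\gamma}}\Big\}.\tag{2}$$

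At sieve dimension $k$ we use only the first $K_k$ statistics. We write $\hat\beta_m$ for their value on a block of $m$ observations not used before. We write $\tilde\beta_m(\theta)$ for their value on a path of length $m$, simulated at $\theta$ with a new label.

Let $u_1,\dots,u_M$ be independent and uniform on the unit sphere of $E_k$. The *simulated Jacobian* at $\theta$, with radius $\delta$ and path length $l$, is
$$\hat J=\frac{k}{2M\delta}\sum_{i=1}^M\big[\tilde\beta_l(\theta+\delta u_i)-\tilde\beta_l(\theta-\delta u_i)\big]u_i^* .\tag{3}$$
Its *trimmed* version omits the terms whose bracket has norm greater than $3\kappa\delta$. The points $\theta\pm\delta u_i$ will lie in $U$ but usually outside $\Theta$. Simulating at such rough values is what makes the Jacobian cheap.

Set $r=1/(6\kappa^2)$ and $\lambda=1/(2\kappa^2)$. The integers $k_0,\Lambda,L_0$ and the small constant $c_0$ are fixed in Appendix B.1. If $c_0k_*<2k_0$, put $\hat\theta_{T,N}=0$. Otherwise proceed as follows.

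*Step 1.* Let $\mathcal G$ be a fixed finite $\varepsilon_{k_0}$-net of $(\Theta_{k_0},|\cdot|)$. Choose $\theta^\circ\in\mathcal G$ to minimize
$$\big|\hat\beta_{\lfloor n/4\rfloor}-\tilde\beta_{\lfloor n/(2\#\mathcal G)\rfloor}(\theta)\big|,$$
using one data block and breaking ties in a fixed order. Set $\theta=\theta^\circ$.

*Step 2.* For $k=2k_0,4k_0,\dots$, as long as $k\le c_0k_*$, repeat $L_0$ times
$$\theta\leftarrow\operatorname{Proj}_{\mathcal C_k}\Big[\theta+\lambda\hat J^*\big(\hat\beta_m-\tilde\beta_m(\theta)\big)\Big].\tag{4}$$
Here $\mathcal C_k=\{\theta\in\Theta_k:\|\theta-\theta^\circ\|_b\le r\}$, and the projection is taken in the weak norm. Each repetition computes a new untrimmed $\hat J$ at the current $\theta$, with
$$m=\lceil nk/k_*\rceil,\qquad \delta=r\rho_k,\qquad M=\Lambda k,\qquad l=\lceil N/k_*\rceil .$$

The data blocks are spread through the sample with equal gaps. The final iterate is $\hat\theta_{T,N}$. It is measurable, since it is built from a finite minimization and projections onto compact convex sets. It uses $O(k_*)$ calls.

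## 4 Convergence Rate

**Theorem 1.** (Risk of the Sequential Estimator) *Let Assumptions 1–4 hold. Then $\hat\theta_{T,N}$ is a procedure with budget $N$. For all $T,N\ge1$, $\theta_0\in\Theta$ and $-a\le q<s$,*
$$\mathbb E\|\hat\theta_{T,N}-\theta_0\|_q^2\le Ck_*^{-2(s-q)} .$$

No procedure improves on this bound over the class, even if it uses the full data and reuses its random numbers.

**Theorem 2.** (Minimax Lower Bound) *Let $\kappa\ge64$. For all $T,N\ge1$, all $-a\le q<s$ and every procedure $\hat\theta$ with budget $N$,*
$$\sup_{\mathcal M_0}\ \sup_{\theta_0\in\Theta}\ \mathbb E\|\hat\theta-\theta_0\|_q^2\ge ck_*^{-2(s-q)} .$$
*The bound already holds over models with i.i.d. Gaussian observations that are affine in $\theta$ for each seed.*

Each term in (2) has its own source. The first is sampling noise in the observed and simulated statistics. The second is the cost of inverting an unknown binding function, and it remains even with unlimited data. The third arises when errors in the Jacobian multiply noise in the statistics. It can be strictly smallest only if $\gamma>1$.

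Let $k_T=T^{1/(2s+2a+1)}$. In the white noise model with a known operator, the minimax risk is of order $k_T^{-2(s-q)}$ (Cavalier, 2008). We call this the *rate of the known model*. It is attained exactly when each term of (2) is at least of order $k_T$, which gives the following result.

**Corollary 1.** (Budget for the Rate of the Known Model) *Under Assumptions 1–4, the rate of the known model is attained if*
$$N\gtrsim\max\big\{T,\;k_T^{1+\gamma}/\rho_{k_T}^2\big\}=\max\Big\{T,\;T^{\frac{2a+2b+1+\gamma}{2a+2s+1}}\Big\}.$$
*For $\kappa\ge64$, this is also necessary to attain it uniformly over $\mathcal M_0$ and $\Theta$. The budget $N=\lfloor ST\rfloor$, with fixed $S>0$, meets the condition if and only if $s-b\ge\gamma/2$.*

## 5 Asymptotic Normality

Theorem 2 excludes a uniform $\sqrt T$ rate in the weak norm. We therefore study the *regular functionals* $\langle h,\theta\rangle$ with $|h|<\infty$. We ask one estimator to serve all of them, in the spirit of the plug-in property of Bickel and Ritov (2003). Call $\hat\theta$ *uniformly $\sqrt T$-consistent* over a class if
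$$\lim_{R\to\infty}\limsup_{T\to\infty}\ \sup\ \mathbb P\big(\sqrt T\,|\langle h,\hat\theta-\theta_0\rangle|>R\big)=0.\tag{5}$$
The supremum is over models in the class, $\theta_0\in\Theta$ and $|h|\le1$. The relevant exponent is now
$$p_*=\frac{2a+2b+1+\gamma}{2a+2s}.$$

Suppose that $s>b+1$, that $T/N$ is bounded, and that $N\ge T^p$ for some $p>p_*$ and all large $T$. Fix
$$0<\nu<\min\Big\{\frac{p-p_*}{7},\ \frac{s-b-1/2}{2a+2s}\Big\},$$
and put $L=\lceil1/\nu\rceil$, $T'=\lfloor T/\log T\rfloor$ and $k=\lceil T^{1/(2a+2s)}\log T\rceil$.

Let $\theta^{(0)}$ be the estimator of Section 3, computed from the first $T'$ observations with budget $\lfloor N/\log T\rfloor$. At $\theta^{(0)}$, and in dimension $k$, compute one trimmed Jacobian $\hat J$ with
$$\delta=T^{-\nu}\rho_k,\qquad M=\lceil kT^{3\nu}\rceil,\qquad l=\lceil K_kT^{2\nu}/\delta^2\rceil .$$
Then take $L$ Gauss–Newton steps,
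$$\theta^{(i)}=\theta^{(i-1)}+\hat J^+\big(\hat\beta-\tilde\beta(\theta^{(i-1)})\big).\tag{6}$$

For $i<L$, the data block and the simulated path have length $T'$. Consecutive data blocks are $T'$ dates apart. The last step uses all remaining data and all remaining budget. Put $\check\theta_{T,N}=\theta^{(L)}$, or zero if $\hat J$ is not injective or an iterate leaves $U$.

For the limit law we need a central limit theorem for finitely many statistics at a time.

**Assumption 5.** *There is a bounded nonnegative operator $\Omega$ on $\ell^2$ with the following property. Let $m\to\infty$ and $\|\theta_m-\theta_0\|_b\to0$, and compute $\hat\beta_m$ from any $m$ consecutive observations generated at $\theta_m$. Then, for every fixed $K$,*
$$\sqrt m\,\Pi_K(\hat\beta_m-\beta(\theta_m))\xrightarrow{d}\mathcal N(0,\Pi_K\Omega\Pi_K^*).$$

Let $J$ be the continuous extension of $\nabla\beta(\theta_0)$ to $H^{-a}$. The proof below shows that it is bounded below, so $J^+$ exists.

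**Theorem 3.** (Gaussian Limit under a Total Budget) *Let Assumptions 1–4 hold, with $s>b+1$. Suppose that $T/N\to1/S\in[0,\infty)$ and that $N\ge T^p$ for some $p>p_*$ and all large $T$. Then $\check\theta_{T,N}$ respects the budget for large $T$ and is uniformly $\sqrt T$-consistent over $\mathcal M$.*

*If Assumption 5 also holds, then for every Hilbert–Schmidt operator $B$ from $H^{-a}$ into a separable Hilbert space,*
$$\sqrt T\,B(\check\theta_{T,N}-\theta_0)\xrightarrow{d}\mathcal N\Big(0,\ (1+1/S)\,BJ^+\Omega\,(BJ^+)^*\Big).$$

Taking $B$ of finite rank gives joint normality of regular functionals. Taking $B$ to be the inclusion map gives a Gaussian limit for $\sqrt T(\check\theta_{T,N}-\theta_0)$ in $H^q$, for every $q<-a-1/2$. The exponent $p_*$ cannot be lowered.

**Theorem 4.** (Necessity of the Budget) *Let $\kappa\ge64$. If $N/\max\{T,T^{p_*}\}\to0$, then no procedure with budget $N$ is uniformly $\sqrt T$-consistent over $\mathcal M_0$.*

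**Corollary 2.** (Inference with $S$ Simulated Samples in Total) *Let $N=\lfloor ST\rfloor$ with fixed $S>0$. If $s-b>(1+\gamma)/2$, then under Assumptions 1–5 both conclusions of Theorem 3 hold. If $s-b<(1+\gamma)/2$ and $\kappa\ge64$, then no procedure is uniformly $\sqrt T$-consistent over $\mathcal M_0$.*

The failure is due to the limit on simulation. The models used in its proof have affine binding functions. If these were disclosed, least squares on a large sieve would satisfy (5) for every $s$.

## 6 An Application of SNPII

Let $\phi_1,\phi_2,\dots$ be the nonconstant elements of the real trigonometric basis on the circle, ordered by frequency. Put $V_\theta=\sum_j\theta_j\phi_j$. A stationary latent state on the circle is observed with error at integer dates:
$$dz_t=-V_\theta'(z_t)\,dt+\sqrt2\,dW_t,\qquad x_t=z_t+e_t .$$
The errors are i.i.d. and independent of the state. Their $j$th Fourier coefficient has modulus between two positive multiples of $|j|^{-a}$. Apart from these bounds, the estimator does not use their law. The likelihood requires integration over the latent path. As auxiliary statistics take the sample means of $\phi_j(x_t)$.

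**Proposition 1.** (Latent Diffusion) *Let $b=\max\{a,1\}$ and $s>b$. This model satisfies Assumptions 1–5 with $\gamma=1$ and $\kappa$ sufficiently large.*

For example, let $a\le1$ and simulate only as many observations as were observed. The potential is then estimated in $L^2$ at rate $T^{-s/(2s+2a+1)}$ whenever $s\ge3/2$. The Gaussian limit of Theorem 3 holds whenever $s>2$.

## 7 Final Remarks

The lower bounds concern the worst case in a class. A particular model may be cheaper, for instance if a good approximation to its Jacobian is known in advance. The net in Step 1 does not grow with $T$, but it may be large.

We have not treated adaptation to unknown indices or the boundary case $s-b=(1+\gamma)/2$ of Corollary 2. The covariance in Theorem 3 corresponds to equal weighting of the statistics, and no claim of semiparametric efficiency is made.

## A Propositions, Lemmas and Definitions

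The first four lemmas are standard.

**Lemma 1.** [Yu 1994] (Decoupling) *Under Assumption 2, the joint law of $j$ data blocks that are at least $g$ dates apart is within total variation distance $j\kappa g^{-2}$ of the product of their laws.*

**Lemma 2.** (Divergence Theorem and Poincaré Inequality) *Let $u$ and $v$ be uniform on the unit sphere and the unit ball of $\mathbb R^k$, $k\ge2$. For continuously differentiable $f$,*
$$\mathbb E[f(u)u]=\frac1k\mathbb E\nabla f(v),\qquad \operatorname{Var}f(u)\le\frac{1}{k-1}\mathbb E|\nabla f(u)|^2 .$$

**Lemma 3.** [Davidson and Szarek 2001, Theorem II.13; Tropp 2015, Corollary 6.2.1] (Random Matrices)

(i) *Let $K\ge16k$. A $K\times k$ matrix with i.i.d. $\mathcal N(0,1/K)$ entries has all singular values in $[1/2,3/2]$ with probability at least $1-2e^{-k/2}$.*

(ii) *Let $\bar X$ be the average of $M$ independent copies of a $K\times k$ matrix $X$. Suppose that $\|X\|\le R$ and $\|\mathbb EXX^*\|,\|\mathbb EX^*X\|\le V$. Then*
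$$\mathbb E\|\bar X-\mathbb EX\|\le\sqrt{\frac{2V\log(K+k)}M}+\frac{2R\log(K+k)}{3M}.$$

**Lemma 4.** (Fano's Inequality) *For probability measures $P,Q$ and an event $\mathcal E$ with $Q(\mathcal E)<1$,*
$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(\mathcal E))}.$$

**Lemma 5.** (Random Signs) *Let $w$ be uniform on $\{\pm k^{-1/2}\}^k$, let $|u|=1$, and let $0\preceq D\preceq I$. Then*

(i) $\mathbb P(\langle u,w\rangle\ge t)\le e^{-kt^2/2}$ *for $t>0$;*

(ii) $\mathbb P\big(|\langle u,w\rangle|\ge1/(2\sqrt k)\big)\ge3/16$;

(iii) $\mathbb E\exp(k\,w^*Dw/4)\le\exp(\operatorname{tr}D/2)$.

*Proof.* Part (i) is Hoeffding's inequality. Part (ii) is the Paley–Zygmund inequality, since $\mathbb E\langle u,w\rangle^2=1/k$ and $\mathbb E\langle u,w\rangle^4\le3/k^2$. For (iii), let $g\sim\mathcal N(0,D/2)$ be independent of $w$. The left side equals
$$\mathbb Ee^{\sqrt k\langle g,w\rangle}\le\mathbb Ee^{|g|^2/2}=\det(I-D/2)^{-1/2}\le e^{\operatorname{tr}D/2}.\qquad\square$$

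At sieve dimension $k$ we write $F=\Pi_{K_k}\beta$. Its $K_k\times k$ matrix of derivatives along $E_k$ is $\nabla F$.

**Proposition 2.** (Simulated Jacobian) *Let Assumptions 1 and 3 hold. Let $k\ge2$, $K=K_k$, $\theta\in\Theta_k$, $0<\delta\le\rho_k/2$ and $M\ge k$. With $u,v$ as in Lemma 2, put $\bar J=\mathbb E\nabla F(\theta+\delta v)$.*

(i) *For each $z\in\mathbb R^K$, the untrimmed Jacobian satisfies*
$$\mathbb E|(\hat J-\bar J)^*z|^2\le\frac{4k}M\,\mathbb E|\nabla F(\theta+\delta u)^*z|^2+\frac{4\kappa^2k}{l\delta^2}|z|^2 .$$

(ii) *If $\eta:=K/(l\delta^2)\le1$, the trimmed Jacobian satisfies*
$$\mathbb E\|\hat J-\bar J\|\le C\big(\sqrt\eta+\sqrt{k/M}\,\log2K\big).$$

*Proof.* All calls lie in $U$ by (1). Write a bracket in (3) as $d+\zeta$, where $d=F(\theta+\delta u)-F(\theta-\delta u)$. Then $|d|\le2\kappa\delta$ and $\mathbb E[\langle z,\zeta\rangle^2\mid u]\le4\kappa^2|z|^2/l$. Lemma 2 gives
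$$\frac k{2\delta}\mathbb E[d\,u^*]=\bar J,\qquad \mathbb E\langle z,d\rangle^2\le\frac{8\delta^2}k\mathbb E|\nabla F(\theta+\delta u)^*z|^2 .\tag{7}$$
Since $\mathbb Euu^*=I/k$, every scalar random variable $X$ satisfies
$$|\mathbb E[Xu]|^2\le\mathbb EX^2/k.\tag{8}$$

(i) By (7), the part of $\hat J^*z$ due to $d$ has mean $\bar J^*z$ and total variance at most $(2k/M)\mathbb E|\nabla F(\theta+\delta u)^*z|^2$. By (8), the part due to $\zeta$ has squared mean at most $\kappa^2k|z|^2/(l\delta^2)$. Its total variance obeys the same bound because $M\ge k$. Adding the two parts proves the claim.

(ii) Let $\mathcal O$ be the event that a term is omitted. It implies $|\zeta|>\kappa\delta$, so $\mathbb P(\mathcal O\mid u)\le4\eta$. The trimmed bracket is $d+\zeta'$, where $\zeta'=\zeta1_{\mathcal O^c}-d1_{\mathcal O}$. For $|z|=1$, (7) and $K\ge k$ give
$$\mathbb E\langle z,\zeta'\rangle^2\le4\kappa^2/l+32\eta\kappa^2\delta^2/k\le C\eta\delta^2/k.$$
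Hence $\|\mathbb E\hat J-\bar J\|\le C\sqrt\eta$ by (8).

The matrix $X=k(d+\zeta')u^*/(2\delta)$ has norm at most $3\kappa k/2$. The last display and (7) give $\|\mathbb EXX^*\|\le Ck$. Trimming and $\mathbb Euu^*=I/k$ give $\|\mathbb EX^*X\|\le Ck$. Now apply Lemma 3(ii). $\square$

**Definition 1.** (Gaussian Family) Let $16k\le K\le17k^\gamma$, $\rho=\rho_k$ and $v(\theta)=(j^{-a}\theta_j)_{k<j\le2k}$. Given $\mu\in\mathbb R^K$ and $A\in\mathbb R^{K\times k}$, let $x_t(\theta)$ list three groups of coordinates, in this order:

1. $j^{-a}\theta_j+\xi_{tj}$, for $j\le k$;
2. the $K$ coordinates of $\mu+Av(\theta)+\xi_t+\Xi_tv(\theta)/\rho$;
3. $j^{-a}\theta_j+\xi_{tj}$, for $j>2k$.

The seed consists of the scalars $\xi_{tj}$, the vectors $\xi_t$ and the matrices $\Xi_t$, all with independent standard normal entries. Call $A$ *admissible* if its singular values lie in $[1/64,64]$.

For admissible $A$ and $\kappa\ge64$, this model belongs to $\mathcal M_0$. Indeed, $|v(\theta)|\le2\rho$ on $U$, so the coordinates are independent with variances at most $5$. Assumptions 1–3 follow. For any $k'$, the coordinates that depend on $\theta_1,\dots,\theta_{k'}$ are among the first $18k'^\gamma$, which gives Assumption 4.

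In the rest of this appendix, $w$ is uniform on $\{\pm k^{-1/2}\}^k$ and $0<\varepsilon\le\varepsilon_{2k}$. The true parameter vanishes outside $k<j\le2k$ and has $v(\theta_0)=\varepsilon w$, so it lies in $\Theta$. Given a procedure, put $\hat v=v(\hat\theta)$ and $\hat u=\hat v/|\hat v|$, with any unit vector if $\hat v=0$.

**Lemma 6.** (Removal of Common Random Numbers) *In the Gaussian family, a procedure with budget $N$ can be reproduced from the second group of data coordinates, independent randomization, and $N$ sequential queries*
$$z_i=c_i\mu+Av_i+\xi_i,\qquad |c_i|\le1,\quad|v_i|\le\rho .\tag{9}$$
*Each $\xi_i$ is standard normal and independent of $(w,\mu,A)$ and of everything seen before.*

*Proof.* The first and third groups do not involve $(w,\mu,A)$, so they count as randomization. For a given label and date, the second group is the image of the input $(1,v/\rho)$ under the matrix $[\mu,\rho A]+[\xi_t,\Xi_t]$.

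The image of the span of earlier inputs with that label and date is already known. Subtract from the input its projection on this span, and normalize the remainder if it is nonzero. No information is lost. A standard Gaussian matrix maps sequentially chosen orthonormal vectors to independent standard normal vectors. This gives at most $N$ queries of the form (9), which we pad with null queries. $\square$

**Proposition 3.** (Loss of Effective Sample Size) *Let $K=\lceil16k^\gamma\rceil$ and $n\varepsilon^2\le k^\gamma$. There is a prior on $(\mu,A)$ given $w$ under which $A$ is admissible with probability at least $1-2e^{-k/2}$. Under this prior, every procedure with budget $N$ satisfies, for $t>0$,*
$$\mathbb P(\langle\hat u,w\rangle\ge t)\le\frac{2(\mathcal I_0+\log2)}{kt^2},\qquad \mathcal I_0=3n\varepsilon^2\min\Big\{1,\frac{N\rho^2}{k^{1+\gamma}}\Big\}.$$

*Proof.* Define
$$\frac1{n'}=\frac1{3N}+\frac{1+\varepsilon^2/\rho^2}T,\qquad h=\frac{n'\varepsilon^2}K,\qquad\alpha=\frac h{1-h}.$$
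Then $n'\le3n$, $h\le3/16$ and $\alpha\le2h$. Given $w$, let the rows of $A$ be i.i.d. $\mathcal N(0,(I+\alpha ww^*)/K)$. Independently, let $\mu\sim\mathcal N(0,I/N)$. The admissibility claim follows from Lemma 3(i).

*Removing the intercept.* Give the procedure $N$ independent $\mathcal N(\mu,I/2)$ vectors at the outset. Answer its $i$th query with a draw $z_i'\sim\mathcal N(Av_i,I/2)$. This is at least as informative as (9). To recover $z_i$, add to $z_i'$ the $i$th initial vector multiplied by $c_i$, and independent noise of variance $(1-c_i^2)/2$.

Given the initial vectors, $\mu$ is normal with covariance $I/(3N)$. Subtract its conditional mean from the sample mean of the data. The result is
$$y=\varepsilon Aw+\zeta,\qquad\zeta\sim\mathcal N(0,I/n'),$$
with $\zeta$ independent of $(w,A)$. The initial vectors, and the deviations of the data from their mean, are independent of $(w,A,\zeta)$. We condition on them and on the randomization throughout.

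*The law of $A$ given the data.* Given $w$, the vector $Aw$ is independent of $A(I-ww^*)$ and has precision $K/(1+\alpha)=K(1-h)$. Given $y$ as well, its precision is $K(1-h)+n'\varepsilon^2=K$, and its mean is $\bar y=n'\varepsilon y/K$. The law of $y$ does not depend on $w$. Therefore
$$A=G+\bar yw^*,$$
where $w,y,G$ are independent and $G$ has i.i.d. $\mathcal N(0,1/K)$ entries. Since $\mathbb E|Aw|^2=1+\alpha$, we have $\mathbb E|\bar y|^2=\alpha$.

*Two information bounds.* Write $\mathcal I(\cdot\,;\cdot)$ for mutual information, and let $\mathcal I=\mathcal I(w;y,z')$. Revealing $A$, and comparing its conditional law with that of $G$, gives
$$\mathcal I\le\mathcal I(w;A\mid y)\le K\alpha/2\le3n\varepsilon^2 .$$

Alternatively, reveal $G$. The signs $w_j$ are independent, so
$$\mathcal I\le\sum_j\mathcal I(w_j;z'\mid w_{-j},y,G).$$
The $j$th term is at most the mean divergence between the laws of $z'$ before and after $w_j$ is flipped. A flip moves the conditional mean of $z_i'$ by $\pm2\bar yv_{ij}/\sqrt k$. By the chain rule,
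$$\mathcal I\le\frac4k\,\mathbb E\Big[|\bar y|^2\sum_{i,j}v_{ij}^2\Big]\le\frac{4\alpha N\rho^2}k\le\frac{3n\varepsilon^2N\rho^2}{k^{1+\gamma}} .$$

Thus $\mathcal I\le\mathcal I_0$. Apply Lemma 4, with $Q$ the product of the laws of $w$ and $\hat u$, and use Lemma 5(i). $\square$

**Proposition 4.** (Hidden Solution) *Let $K=16k$, $\Gamma=2^{-10}$ and $N\rho^2\le\Gamma k^2$. Let $k$ exceed a sufficiently large absolute constant. There is a prior on $A$ given $w$, with $\mu=0$, under which $A$ is admissible with probability at least $1-2e^{-k/2}$. Under this prior, for every $T$ and every procedure with budget $N$,*
$$\mathbb P(\langle\hat u,w\rangle\ge1/2)\le1/4 .$$

*Proof.* Let $Z\in\mathbb R^{K\times k}$ and $g\in\mathbb R^K$ be standard normal, independent of each other and of $w$. Put $y=\sqrt\Gamma g$ and
$$\sqrt K\,A=Z(I-ww^*)+yw^* .$$
Given $w$, this matrix has the law of $Z(I-(1-\sqrt\Gamma)ww^*)$. Lemma 3(i) and $\sqrt\Gamma=1/32$ give the admissibility claim.

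The data have mean $\varepsilon y/\sqrt K$ and a known covariance. We may therefore reveal $y$ and regard the data as randomization. Let $P$ be the law of this experiment. Let $Q$ be the law obtained when the queries are answered with $Z/\sqrt K$ in place of $A$. Under $Q$, the vector $w$ is independent of everything the procedure sees.

*The likelihood ratio.* Let $\mathcal F_i$ be generated by $w$, $y$, the randomization and $z_1,\dots,z_i$. Under $Q$ and given $\mathcal F_i$, the rows of $Z$ are independent and normal with covariance
$$\Sigma_i=\Big(I+K^{-1}\sum_{j\le i}v_jv_j^*\Big)^{-1}.$$
Adaptivity does not affect this conjugate calculation, because $v_j$ is determined before $z_j$ is drawn.

Put $\sigma_i=w^*(I-\Sigma_i)w$ and $W_i=\mathbb E_Q[Zw\mid\mathcal F_i]$. The sequence $\sigma_i$ is nondecreasing and predictable, with $\sigma_0=0$. Under $Q$,
$$Zw\mid\mathcal F_i\sim\mathcal N(W_i,(1-\sigma_i)I),\qquad W_i-W_{i-1}\mid\mathcal F_{i-1}\sim\mathcal N(0,(\sigma_i-\sigma_{i-1})I).$$

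Given $(w,y)$, the law $P$ is $Q$ conditioned on $Zw=y$. Write $\varphi_t$ for the $\mathcal N(0,tI)$ density on $\mathbb R^K$. By Bayes' formula, the density of $P$ with respect to $Q$ on $\mathcal F_i$ is
$$\ell_i=\varphi_{1-\sigma_i}(y-W_i)/\varphi_1(y).$$

*Stopping.* Let $\tau=\max\{i\le N:\sigma_i\le\Gamma\}$. This is a stopping time because $\sigma_i$ is predictable. With an additional independent standard normal vector $\xi$, put
$$W=W_\tau+\sqrt{\Gamma-\sigma_\tau}\,\xi .$$
For each $f\in\mathbb R^K$, the process $\exp(\mathrm i\langle f,W_j\rangle+|f|^2\sigma_j/2)$ is a bounded $Q$-martingale. Optional stopping shows that, under $Q$, the vector $W$ is $\mathcal N(0,\Gamma I)$ and independent of $(w,y)$.

Let $\ell=\varphi_{1-\Gamma}(y-W)/\varphi_1(y)$. Gaussian convolution gives $\mathbb E_Q[\ell\mid\mathcal F_\tau]=\ell_\tau$. As a function of $W$, the product $\ell\,\varphi_\Gamma(W)$ is the $\mathcal N(\Gamma y,\Gamma(1-\Gamma)I)$ density. By Jensen's inequality and $\mathbb E|y|^2=K\Gamma$,
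$$\mathrm{KL}(P|_{\mathcal F_\tau}\,\|\,Q|_{\mathcal F_\tau})\le\mathbb E_Q[\ell\log\ell]=\frac K2\big(-\Gamma-\log(1-\Gamma)+\Gamma^2\big)\le16k\Gamma^2 .\tag{10}$$

*Comparison.* The bound (10) is quadratic in $\Gamma$. We now show that the exponent of the probability of early stopping under $Q$ is linear in $\Gamma$. Let
$$\mathcal E=\{\tau<N\}\cup\{\tau=N,\ \langle\hat u,w\rangle\ge1/2\}\in\mathcal F_\tau .$$
We have $\operatorname{tr}(I-\Sigma_N)\le N\rho^2/K\le\Gamma k/16$. Under $Q$, the pair $(\Sigma_N,\hat u)$ is independent of $w$. Since $\{\tau<N\}=\{\sigma_N>\Gamma\}$, parts (i) and (iii) of Lemma 5 give
$$Q(\mathcal E)\le e^{-k\Gamma/4+k\Gamma/32}+e^{-k/8}\le2e^{-k\Gamma/8}.$$
By (10) and Lemma 4,
$$P(\mathcal E)\le\frac{16k\Gamma^2+\log2}{k\Gamma/8-\log2}.$$
The right side tends to $128\Gamma=1/8$ as $k\to\infty$. The event $\mathcal E$ contains $\{\langle\hat u,w\rangle\ge1/2\}$, so the proof is complete. $\square$

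## B Proofs

### B.1 Proof of Theorem 1

*Proof.* Choose $k_0\ge2$ so that $(7\kappa^2+1)k_0^{b-s}\le r$. Put $\chi=1/(16\kappa^4)$, and choose $L_0$ so that $(1-\chi)^{L_0}2^{a+s}\le1/2$. Below, $\Lambda$ is taken large and then $c_0$ small. If $c_0k_*<2k_0$, the claim is trivial, so assume otherwise. Then $n\ge2k_0/c_0$, and all lengths in Step 1 are positive for small $c_0$.

*Budget and decoupling.* The dimensions in Step 2 sum to at most $2c_0k_*$. That step therefore uses at most $4L_0c_0n$ observations and $L_0(4c_0n+8\Lambda c_0N)$ simulated observations. For small $c_0$ these numbers are at most $n/4$ and $N/2$. Step 1 uses at most $n/4$ and $N/2$ as well, so the budget is respected.

There are $O(\log T)$ data blocks, with gaps of order at least $T/\log T$. By Lemma 1 we may treat the blocks as independent, at a total variation cost of $C/T$. The loss is at most $4$, and $1/n\le k_*^{-2(s-q)}$. Events of probability $C/n$ may therefore be ignored.

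*Step 1.* By Chebyshev's inequality, with probability at least $1-C/n$, every statistic in Step 1 is within $\varepsilon_{k_0}$ of the corresponding value of $F$. Work on this event.

Some net point lies within $2\varepsilon_{k_0}$ of $\theta_0$, so the minimum of the criterion is at most $(2+2\kappa)\varepsilon_{k_0}$. Hence $|F(\theta^\circ)-F(\pi_{k_0}\theta_0)|\le7\kappa\varepsilon_{k_0}$. Assumption 4 and (1) give
$$|\theta^\circ-\pi_{k_0}\theta_0|\le7\kappa^2\varepsilon_{k_0},\qquad\|\theta^\circ-\theta_0\|_b\le r .\tag{11}$$
In particular, $\pi_k\theta_0\in\mathcal C_k$ for every $k\ge k_0$.

*One update.* For $k\le c_0k_*$, the three terms of (2) yield, in turn,
$$\frac km\le\varepsilon_k^2,\qquad\frac k{l\rho_k^2}\le c_0,\qquad\frac k{l\rho_k^2}\cdot\frac{K_k}m\le2\kappa\varepsilon_k^2 .\tag{12}$$

Condition on the past, and let $\theta\in\mathcal C_k$ be the current iterate. Put $e=\theta-\pi_k\theta_0$ and $\Delta=F(\theta)-F(\pi_k\theta_0)$. The residual in (4) is $Y=-\Delta+\psi+\zeta$, where $\psi=F(\theta_0)-F(\pi_k\theta_0)$ and $\zeta$ is the error in the statistics. They satisfy
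$$|\psi|\le\kappa\varepsilon_k,\qquad\mathbb E\zeta\zeta^*\preceq4\kappa^2I/m .$$
The vector $\zeta$ is independent of $\hat J$. Projection does not increase the distance to $\pi_k\theta_0$, so the new error $e'$ satisfies
$$|e'|\le|e-\lambda\bar J^*\Delta|+\lambda|\bar J^*(\psi+\zeta)|+\lambda|(\hat J-\bar J)^*Y| .\tag{13}$$

Consider the first term. Since $\|e\|_b\le2r$ and $\|\delta v\|_b\le r$, Assumptions 3 and 4 give
$$|\bar Je-\Delta|\le3\kappa r|e|\le|\Delta|/2 .$$
Thus $\langle\bar Je,\Delta\rangle\ge|\Delta|^2/2$, and
$$|e-\lambda\bar J^*\Delta|^2\le|e|^2-(\lambda-\lambda^2\kappa^2)|\Delta|^2\le\Big(1-\frac1{4\kappa^4}\Big)|e|^2 .$$
The first term of (13) is therefore at most $(1-2\chi)|e|$.

Every $K_k\times k$ matrix $A$ that has norm at most $\kappa$ and is independent of $\zeta$ satisfies
$$\mathbb E|A^*\zeta|^2\le4\kappa^4k/m\le C\varepsilon_k^2 .\tag{14}$$
Hence the second term of (13) has $L^2$ norm at most $C\varepsilon_k$.

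For the third term, apply Proposition 2(i) conditionally on $Y$. Use (14) with $A=\nabla F(\theta+\delta u)$, and then (12):
$$\begin{aligned}\mathbb E|(\hat J-\bar J)^*Y|^2&\le\frac C\Lambda\big(|e|^2+\varepsilon_k^2\big)+\frac{Ck}{l\rho_k^2}\Big(|e|^2+\varepsilon_k^2+\frac{K_k}m\Big)\\&\le C(\Lambda^{-1}+c_0)|e|^2+C\varepsilon_k^2 .\end{aligned}$$
Here $C$ depends only on $\kappa$. For large $\Lambda$ and small $c_0$, Minkowski's inequality applied to (13) gives
$$\big(\mathbb E[|e'|^2\mid\text{past}]\big)^{1/2}\le(1-\chi)|e|+C\varepsilon_k .\tag{15}$$

*Induction over dimensions.* Let $d_k\varepsilon_k$ be the $L^2$ norm of $|\theta-\pi_k\theta_0|$ after the last update in dimension $k$, conditionally on Step 1. By (11), $d_{k_0}\le7\kappa^2$. On entering dimension $k$, the error has $L^2$ norm at most $(d_{k/2}+1)2^{a+s}\varepsilon_k$. Applying (15) $L_0$ times gives
$$d_k\le(d_{k/2}+1)/2+C/\chi .$$
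Thus $d_k\le C$ for all $k$. The last dimension exceeds $c_0k_*/2$, and (1) completes the proof. $\square$

### B.2 Proof of Theorem 2

*Proof.* Let $k=\lceil C_1k_*\rceil$ and $\varepsilon=\varepsilon_{2k}$, where $C_1\ge1/\Gamma$ is a large absolute constant. We claim that under one of the two priors,
$$\mathbb P(\langle\hat u,w\rangle\ge1/2)\le1/4 .\tag{16}$$
If $N\rho_k^2\le\Gamma k^2$, this is Proposition 4.

Suppose that $N\rho_k^2>\Gamma k^2$. Then $k_*$ is not the second term of (2), since that would give $N\rho_k^2/k^2\le1/C_1$. If it is the first term, then $n\varepsilon^2\le k/C_1$. If it is the third, then
$$n\varepsilon^2N\rho_k^2/k^{1+\gamma}\le k/C_1,$$
and hence $n\varepsilon^2\le k^\gamma/(\Gamma C_1)\le k^\gamma$. In both cases Proposition 3 applies with $\mathcal I_0\le3k/C_1$. This proves (16) for large $C_1$.

The inequality $|\hat v-\varepsilon w|\le\varepsilon/2$ implies $\langle\hat u,w\rangle\ge1/2$. So, with probability at least $3/4-2e^{-k/2}\ge1/2$, the model lies in $\mathcal M_0$ and
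$$\|\hat\theta-\theta_0\|_q\ge k^{a+q}|\hat v-\varepsilon w|\ge ck^{q-s}.$$
Averaging the risk over the admissible part of the prior proves the theorem. $\square$

### B.3 Proof of Theorem 3

*Proof.* The Jacobian costs $2Ml=T^{p_*+7\nu+o(1)}=o(N)$. The other preliminary stages use $o(T)$ observations and $o(N)$ simulations. The last step thus has a data block of length $T(1-o(1))$ and a path of length $N(1-o(1))$. By Lemma 1 we may treat the $L+1$ data blocks as independent. Until the limit law is considered, all stochastic orders are uniform over $\mathcal M$ and $\Theta$.

*The initial estimator and the Jacobian.* Put $\theta^*=\pi_k\theta_0$, $e_i=\theta^{(i)}-\theta^*$ and $\eta_T=\sqrt{k/T'}$. The choice of $k$ gives $\varepsilon_k=o(T^{-1/2})$ and
$$\rho_k^{-1}\eta_T=T^{-\frac{s-b-1/2}{2a+2s}+o(1)}=o(T^{-\nu}),\qquad\sqrt T\rho_k^{-1}\eta_T^2=T^{-\frac{s-b-1}{2a+2s}+o(1)}=o(1).\tag{17}$$
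The budget of $\theta^{(0)}$ meets the condition of Corollary 1 at sample size $T'$. Hence $\theta^{(0)}\in\Theta_k$, and Theorem 1 with $q=-a$ gives $|e_0|=O_p(\eta_T)$.

Let $J_k=\nabla F(\theta^*)$. Its singular values lie in $[1/\kappa,\kappa]$. The lower bound follows from Assumption 4 at relatively interior points of $\Theta_k$, and by continuity at the others.

Assumption 3 gives $\|\bar J-J_k\|\le\kappa(\rho_k^{-1}|e_0|+T^{-\nu})$. Together with Proposition 2(ii) and (17), this yields $\|\hat J-J_k\|=O_p(T^{-\nu})$. So $\hat J$ is injective with probability tending to one, and
$$\|\hat J^+-J_k^+\|=O_p(T^{-\nu}),\qquad\|D\|=O_p(T^{-\nu}),\quad\text{where }D=I-\hat J^+J_k .$$

*The recursion.* Let $\zeta_i$ be the error in the difference of statistics at step $i$. By Assumption 3 and (1), the update (6) reads
$$e_i=De_{i-1}+\hat J^+(\zeta_i+\psi_i),\qquad|\psi_i|\le\kappa\varepsilon_k+\kappa\rho_k^{-1}|e_{i-1}|^2 .\tag{18}$$
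Put $T_i=T'$ for $i<L$, and $T_L=T$. For any operator $A$ determined before step $i$, Assumption 1 gives
$$\mathbb E[|A\zeta_i|^2\mid\text{past}]=O(\|A\|_{\rm HS}^2/T_i).\tag{19}$$
In particular, $|\hat J^+\zeta_i|=O_p(\eta_T)$. By (17) and induction over the $L$ steps,
$$|e_i|=O_p(\eta_T),\qquad|\psi_i|=o_p(T^{-1/2}),\qquad\|\theta^{(i)}-\theta_0\|_b=o_p(1).$$
So all iterates lie in $U$ with probability tending to one.

Now let $\|B\|_{\rm HS}\le1$, and iterate (18):
$$Be_L=BD^Le_0+\sum_{i=1}^LBD^{L-i}\hat J^+(\zeta_i+\psi_i).$$
The first term is $O_p(T^{-1})$ because $L\nu\ge1$. By (19), the terms involving $\zeta_i$ with $i<L$ are $O_p(T^{-\nu}/\sqrt{T'})$. Replacing $\hat J^+$ by $J_k^+$ in front of $\zeta_L$ costs $O_p(T^{-\nu-1/2})$. Since $|\theta^*-\theta_0|\le\varepsilon_k$, we obtain, uniformly in $B$,
$$\sqrt T\,B(\check\theta_{T,N}-\theta_0)=\sqrt T\,BJ_k^+\zeta_L+o_p(1).\tag{20}$$
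Taking $B=\langle h,\cdot\rangle$ and using (19) proves (5).

*The limit law.* Fix the model and $\theta_0$. Extend finite vectors by zeros, so that $J_k=\Pi_{K_k}\nabla\beta(\theta^*)\pi_k$. We have $\|\nabla\beta(\theta^*)-J\|\le\kappa k^{b-s}$. Hence $J_k\to J$ and $J_k^*\to J^*$ strongly, and $|Jh|\ge|h|/\kappa$ for all $h$.

For $f\in H^{-a}$, put $h=(J^*J)^{-1}f$. Taking the inverse on $E_k$,
$$|(J_k^*J_k)^{-1}\pi_kf-\pi_kh|\le\kappa^2|\pi_kf-J_k^*J_kh|\to0 .$$
Thus $(J_k^+)^*\to(J^+)^*$ strongly. Dominated convergence gives $\|BJ_k^+-BJ^+\|_{\rm HS}\to0$.

The last data block is independent of the last simulated path, and $\theta^{(L-1)}\to\theta_0$ in $H^b$ in probability. Apply Assumption 5 to the block, and to the path conditionally on the past. For every fixed $K$,
$$\sqrt T\,\Pi_K\zeta_L\xrightarrow{d}\mathcal N\big(0,(1+1/S)\Pi_K\Omega\Pi_K^*\big).$$
Replace $BJ_k^+$ in (20) by $BJ^+\Pi_K$. By (19), the mean square of the error vanishes as first $T\to\infty$ and then $K\to\infty$. The stated limit follows. $\square$

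### B.4 Proof of Theorem 4

*Proof.* Suppose that (5) holds. Choose $R>0$ so that the probability in (5) is at most $1/20$ for all large $T$. Put $\varepsilon=10R/\sqrt T$, and let $k$ be the largest integer with $\varepsilon_{2k}\ge\varepsilon$. Then $k\asymp T^{1/(2a+2s)}$ and $k^{1+\gamma}/\rho_k^2\asymp T^{p_*}$. Proposition 3 applies for large $T$, with
$$\mathcal I_0=300R^2\,\frac nT\,\min\Big\{1,\frac{N\rho_k^2}{k^{1+\gamma}}\Big\}\to0 .$$

Fix $w$ and an admissible model. First use (5) in the direction $w$. This gives $\langle w,\hat v\rangle\ge9R/\sqrt T$ with probability at least $19/20$.

Next, average the bound in (5) over an independent direction that is uniform on $\{\pm k^{-1/2}\}^k$. By Lemma 5(ii),
$$\tfrac3{16}\,\mathbb P\big(|\hat v-\varepsilon w|>2R\sqrt{k/T}\big)\le\tfrac1{20}.$$
For $k\ge100$, we thus have $|\hat v|\le3R\sqrt{k/T}$ with probability at least $11/15$.

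On the intersection of these two events, $\langle\hat u,w\rangle\ge3/\sqrt k$. Under the prior, this has probability at least $41/60-o(1)$. Proposition 3 bounds the same probability by $2(\mathcal I_0+\log2)/9$, which is eventually below $1/5$. This is a contradiction. $\square$

### B.5 Proof of Proposition 1

*Proof.* Constants here may depend on the bounds for the error law. The norm $\|\theta\|_q$ is equivalent to the Sobolev norm of $V_\theta$, and we use the same notation for both.

*Assumptions 1 and 2.* The invariant density $f_\theta\propto e^{-V_\theta}$ is bounded above and away from zero, uniformly on $U$. The diffusion is reversible, with Dirichlet form $\int(\phi')^2f_\theta$. By the min–max principle, the nonzero eigenvalues of this form satisfy $\lambda_j\ge cj^2$.

The total variation distance in Assumption 2 is therefore at most $(\sum_je^{-2\lambda_jg})^{1/2}\le Ce^{-cg}$. Adding independent errors cannot increase it. For $\phi=\sum z_j\phi_j$, the spectral gap and the bounded density of $x_t$ give
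$$|\operatorname{Cov}(\phi(x_t),\phi(x_{t+g}))|\le Ce^{-cg}|z|^2 .$$
This proves Assumption 1.

*Assumption 3.* Since $b\ge1$, the space $H^b$ is an algebra, and $\theta\mapsto f_\theta$ is smooth and Lipschitz from $U$ into $H^b$. Its derivative is
$$h\mapsto-f_\theta\Big(V_h-\int V_hf_\theta\Big).$$
Multiplication by $f\in H^b$ has norm at most $C\|f\|_b$ on both $L^2$ and $H^b$. By interpolation and duality, the same holds on $H^{-a}$. Also $|\int V_hf|\le C|h|\,\|f\|_b$. Finally, $\beta(\theta)$ is the image of $f_\theta$ under convolution with the error law, which is bounded from $H^{-a}$ into $L^2$. Both inequalities of Assumption 3 follow.

*Assumption 4.* Write
$$\log f_\theta-\log f_{\theta'}=(f_\theta-f_{\theta'})\int_0^1\big(tf_\theta+(1-t)f_{\theta'}\big)^{-1}dt .$$
The integral is bounded in $H^b$, and the left side is $V_{\theta'}-V_\theta$ plus a constant. Hence $|\theta-\theta'|\le C\|f_\theta-f_{\theta'}\|_{-a}$.

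Let $\theta,\theta'\in\Theta_k$. The frequencies of $f_\theta-f_{\theta'}$ not fully covered by the first $K$ statistics have $H^{-a}$ norm at most
$$CK^{-(a+b)}\|\theta-\theta'\|_b\le C(k/K)^{a+b}|\theta-\theta'| .$$
For $K\ge\kappa k$ and large $\kappa$, this is at most half of $\|f_\theta-f_{\theta'}\|_{-a}$. The lower bound on the Fourier coefficients of the errors now gives Assumption 4.

*Assumption 5.* If $\theta_m\to\theta_0$ in $H^b$, then $V_{\theta_m}'\to V_{\theta_0}'$ in $L^2$ and $f_{\theta_m}\to f_{\theta_0}$ uniformly. By Girsanov's formula and Pinsker's inequality, the stationary path laws on bounded intervals converge in total variation. Each autocovariance therefore converges. The geometric bound above gives convergence of the long-run covariances to those of a bounded operator $\Omega$.

The statistics are averages of bounded functions. Split the sample into blocks of length $\lfloor m^{1/3}\rfloor$ separated by gaps of length $\lfloor m^{1/6}\rfloor$. The gaps are negligible in mean square, and geometric mixing makes the blocks asymptotically independent. Lindeberg's theorem gives the required limit. $\square$
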